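# Mechanism Design with Private Distributions: How Many Contracts Does a Near Optimal Mechanism Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller faces one bidder whose valuation is correlated with an external signal. The bidder has one of $m$ types, with valuations in $[1,H]$, and knows the joint distribution. The seller knows the marginal distribution of types, but only a compact convex set containing each type's conditional distribution of the signal. She may ask the bidder to report the distribution, and she maximizes worst-case revenue.

We show that $m^{\Theta(\varepsilon^{-1}\log H)}$ contracts are sufficient, and in the worst case necessary, to obtain a $1-\varepsilon$ fraction of the optimal guarantee. Here $H\ge2$ and $\varepsilon\le1/8$ are fixed, $m$ grows, and the number of signals is unrestricted. When the sets are polytopes, a linear program finds such a mechanism. Mechanisms that ask only for the type can lose a factor approaching $1+\ln H$, the largest possible. Even when the sets are given by probability intervals, it is PSPACE-hard to decide whether any mechanism beats a posted price, already for $H=2$. For unrestricted $H$, the optimal guarantee is NP-hard to approximate within $m^{1-\gamma}$ for any $\gamma>0$.

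## 1 Introduction

Procurement contracts and advertising slots are often sold in markets with very few bidders. With many independent and identically distributed bidders, competition can substitute for knowledge of the distribution (Bulow and Klemperer 1996). In a thin market, revenue depends on what the seller knows. Correlation is especially valuable: if the valuation is suitably correlated with something observable, a seller who knows the joint distribution can collect the entire surplus (Crémer and McLean 1985).

Albert, Conitzer, and Stone (2017a) study a seller who lacks this knowledge. They allow the bidder to report both his type and the distribution, in what they call a *mechanism with private distributions*. They use this class to prove an impossibility result for distributions converging to an interior point. They also show that near optimal revenue can be guaranteed on a sufficiently small neighborhood of a distribution that permits full extraction.

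A seller's confidence set need not be small, so we ask what these mechanisms can achieve on a given set. The known algorithms (Albert, Conitzer, and Stone 2017b; Albert et al. 2022) assign one contract to each type and do not use a report of the distribution. An unrestricted mechanism may use a continuum of contracts. How much of that freedom is needed, and can the seller compute how to use it?

### Contribution

We consider a single risk-neutral bidder with $m$ types and valuations in $[1,H]$. The type marginal is known, and each type has a compact convex set of possible conditional distributions. Our main result determines, up to a constant factor in the exponent, the number of contracts needed for a $1-\varepsilon$ fraction of the optimal worst-case revenue. For fixed $H\ge2$ and $\varepsilon\le1/8$, this number is, in the worst case, between

$$\Omega\big(m^{\ln H/(8\varepsilon)}\big)\qquad\text{and}\qquad 2\,m^{2\ln(1+H)/\varepsilon}.$$

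The upper bound does not depend on the number of signals. The lower bound uses about $m$ signals and applies to all mechanisms. Thus the bidder must in general send as much information as a list of $\Theta(\varepsilon^{-1}\log H)$ types, and such a list is always enough.

Section 3 proves the lower bound and finds the exact worst-case loss from ignoring the distribution report. Section 4 proves the upper bound, which gives a polynomial-time approximation scheme for polytopes and bounded $H$. Section 5 shows that the problem becomes intractable if we demand exact optimality or let $H$ be unrestricted.

## 2 Problem Description

A seller has one item. The bidder has a type $\theta\in\Theta$, where $|\Theta|=m\ge2$, and a valuation $v_\theta\in[1,H]$. Type $\theta$ has known probability $f_\theta>0$. After the bidder reports, a signal $\omega$ from a finite set $\Omega$ is publicly observed.

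For each type the seller knows a nonempty compact convex set $P_\theta\subseteq\Delta(\Omega)$, whose elements we call *beliefs*. The possible distributions are

$$\Pi=\{\pi:\ \pi(\theta,\omega)=f_\theta\, b_\theta(\omega),\ \ b_\theta\in P_\theta\text{ for all }\theta\}.$$

The neighborhoods in the positive theorem of Albert, Conitzer, and Stone (2017a) have this form. In an *interval instance*, each $P_\theta$ is specified by a lower and an upper bound on the probability of each signal. The bidder knows $\pi$. The seller has no samples or other information beyond $\Pi$.

**Definition 1 (Contract).** A contract is a pair $c=(p,x)$ of allocation probabilities $p\in[0,1]^\Omega$ and payments $x\in\mathbb R^\Omega$. Its utility to type $\theta$ with belief $b$ is
$$u_\theta(c,b)=(v_\theta p-x)\cdot b .$$
The *null contract* is $(0,0)$.

**Definition 2 (Mechanism with Private Distributions).** A mechanism assigns a contract $c(\theta,\pi)$ to every report in $\Theta\times\Pi$. We require Bayesian incentive compatibility and ex-interim individual rationality: for all $\theta,\theta',\pi,\pi'$, with $b=\pi(\cdot|\theta)$,
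$$u_\theta(c(\theta,\pi),b)\ \ge\ \max\{0,\ u_\theta(c(\theta',\pi'),b)\}.$$
The mechanism is *type-only* if $c(\theta,\pi)$ does not depend on $\pi$.

**Definition 3 (Optimal Guarantee).** The *guarantee* of a mechanism is the infimum of its expected revenue over $\pi\in\Pi$. The supremum of the guarantees of all mechanisms is $\mathrm{OPT}$.

Posting the price $1$ shows that $\mathrm{OPT}\ge1$. If the best posted price earns $R$, then $f_\theta v_\theta\le R$ and $\Pr[v\ge t]\le R/t$. Hence

$$\mathrm{OPT}\le \mathbb E[v]\le \min\{m,\ 1+\ln H\}\cdot R. \tag{1}$$

**Definition 4 (Menu).** A menu is a set of contracts containing the null contract. The menu of a mechanism consists of the contracts it assigns and the null contract. Its cardinality is the *size* of the mechanism. A menu *secures* $r\in\mathbb R^\Theta$ if, for every $\theta$ and $b\in P_\theta$, some best response $(p,x)$ in the menu has $x\cdot b\ge r_\theta$.

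A secured vector satisfies $r_\theta\le v_\theta$. The next lemma lets us work with menus throughout.

**Lemma 1.** *If a menu secures $r$, then some mechanism using only its contracts guarantees at least $f\cdot r$. If a mechanism guarantees more than $g$, then its menu secures some $r$ with $f\cdot r>g$.*

*Proof.* For the first claim, assign to each report the best response in Definition 4.

For the second, let $s_\theta(b)\le v_\theta$ be the supremum of the expected payment of the report $(\theta,\pi)$ over all $\pi\in\Pi$ with $\pi(\cdot|\theta)=b$. Beliefs of different types vary independently in $\Pi$, so the guarantee is at most $\sum_\theta f_\theta\inf_b s_\theta(b)$. These infima are therefore finite. Take each $r_\theta$ slightly below the corresponding infimum. ∎

Several constructions use *levels* $1=\nu_1<\dots<\nu_L\le H$ with the equal-revenue weights
$$g_i=1/\nu_i-1/\nu_{i+1}\quad(i<L),\qquad g_L=1/\nu_L .$$
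Under these weights every price $\nu_i$ earns exactly $1$. We use the following form of Myerson's (1981) calculation.

**Lemma 2.** *If $q_i\in[0,1]$ and $U_i\ge\sum_{j<i}(\nu_{j+1}-\nu_j)q_j-e$ for all $i$, then $\sum_i g_i(\nu_iq_i-U_i)\le1+e$.*

*Proof.* Exchanging the order of summation gives
$$\sum_i g_iU_i+e\ \ge\ \sum_{j<L}\frac{\nu_{j+1}-\nu_j}{\nu_{j+1}}\,q_j\ =\ \sum_{j<L}g_j\nu_jq_j .$$
The remaining term is $g_L\nu_Lq_L\le1$. ∎

For $H>1$, define
$$\varphi_1=1,\qquad \varphi_k=1+(k-1)\big(1-H^{-1/(k-1)}\big)\quad(k\ge2).$$
Then $\varphi_k\le k$, and $\varphi_k$ increases to $1+\ln H$. For the *geometric levels* $\nu_i=H^{(i-1)/(L-1)}$, the expected valuation $\sum_i g_i\nu_i$ equals $\varphi_L$.

## 3 Inapproximability by Small Menus

### 3.1 Ignoring the Distribution

We first show that a type-only mechanism may be unable to use correlation at all, even when almost the whole surplus can be guaranteed.

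**Theorem 1 (The Value of the Distribution Report).** *For every $H>1$ and $\gamma>0$, there is an interval instance with two signals in which $\mathrm{OPT}\ge1+\ln H-\gamma$, while every type-only mechanism earns at most $1+\gamma$ at every $\pi\in\Pi$.*

A posted price is type-only, so by (1) the ratio $1+\ln H$ cannot be exceeded.

*Proof.* Identify a belief with the probability of the first signal. Take $L$ geometric levels and small $\mu,\delta>0$ with $\delta H<1$. Level $i$ has two types with valuation $\nu_i$. The *common* type has probability $(1-\mu)g_i$ and the single belief $\beta_i=\delta\nu_i$. The *rare* type has probability $\mu g_i$ and belief set $[0,1]$.

Offer the item in return for a payment of $1/\delta$ if the first signal occurs. Together with the null contract, this secures $\nu_i$ from each common type and $0$ from each rare type. Thus $\mathrm{OPT}\ge(1-\mu)\varphi_L$.

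Now fix a type-only mechanism. Let $W_i(\beta)\ge0$ be the best utility in its menu at valuation $\nu_i$ and belief $\beta$. The rare type of level $i$ has one contract that is optimal for all $\beta$, so $W_i$ is affine. Let $U_i=W_i(\beta_i)$, and let $q_i$ be the common type's expected allocation.

The point $\beta_{i+1}$ is a convex combination of $\beta_i$ and $1$, with weight at most $\delta H$ on $1$. Therefore
$$U_{i+1}\ge(1-\delta H)\,W_{i+1}(\beta_i)\ge(1-\delta H)\big(U_i+(\nu_{i+1}-\nu_i)q_i\big).$$
Iterating shows that Lemma 2 applies with $e=L\delta H^2$. Revenue at any $\pi$ is thus at most $1+L\delta H^2+\mu H$. Choose $L$ large, and then $\mu$ and $\delta$ small. ∎

### 3.2 Menus of Polynomial Size

In the preceding example, it is enough to let the bidder's choice between two contracts depend on his belief. In general the seller needs far more contracts than types.

**Theorem 2 (Inapproximability by Small Menus).** *Fix $H>1$, an integer $k\ge1$, and $\gamma>0$. There is $\kappa>0$ such that, for all sufficiently large $m$, some interval instance with $m$ types and at most $m$ signals has the following property. Every mechanism of size at most $\kappa m^k$ has guarantee at most*
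$$\Big(\frac{\varphi_k}{1+\ln H}+\gamma\Big)\,\mathrm{OPT}.$$

The instance lets a bidder rule out at most $k$ signals, one of which identifies his type. A large menu exploits the limit $k$. A small menu cannot keep track of $k$ excluded signals at once, and information rents then accumulate as if there were no limit.

*Proof.* **The instance.** Take $L$ geometric levels, a small $\mu>0$, and a large integer $n$. Let $A=\{1,\dots,L\}\times\{1,\dots,n\}$, $\Omega=A\cup\{0\}$, and $\delta=1/(2Ln)$.

Each $\theta=(i,a)\in A$ is also a type, with valuation $\nu_i$, probability $(1-\mu)g_i/n$, and belief set
$$P_\theta=\{b\in\Delta(\Omega):\ b(\theta)=0,\ \ b(\omega)\le\delta\text{ for }\omega\in A,\ \ b(0)\le\tfrac12+k\delta\}.$$
The last inequality is equivalent to
$$\sum_{\omega\in A}(\delta-b(\omega))\le k\delta. \tag{2}$$
One further type $*$ has valuation $1$, probability $\mu$, and $P_*=\Delta(\Omega)$.

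This gives $Ln+1$ types. For other $m$, split $*$ into at most $L$ identical copies. This does not change the values of $f\cdot r$ that a given menu can secure.

**Step 1: a large menu earns nearly $\varphi_L/\varphi_k$.** Consider any $T\subseteq A$ with at most $k$ elements, all from distinct levels. List their valuations as $a_1<\dots<a_j$ and put $a_0=0$. Offer the contract
$$p_T(\omega)=\frac1{\varphi_k}\sum_{s=1}^{j}\Big(1-\frac{a_{s-1}}{a_s}\Big),\qquad x_T(\omega)=\frac{a_j}{\varphi_k}+B\cdot\mathbf 1[\omega\in T],$$
where $B>H(k+1)/\delta$. The empty set gives the null contract. By the AM–GM inequality, the sum defining $p_T$ is at most $\varphi_k$, so the contract is feasible.

Let $T$ be a best response of $\theta\in A$ at $b\in P_\theta$. Its utility is nonnegative, so $b(\omega)<\delta/(k+1)$ for every $\omega\in T\cup\{\theta\}$. By (2), $|T\cup\{\theta\}|\le k$.

If $a_j\ge v_\theta$, the bidder pays at least $v_\theta/\varphi_k$. Otherwise $T\cup\{\theta\}$ is on the menu, and switching to it changes utility by
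$$\frac{v_\theta(1-a_j/v_\theta)-(v_\theta-a_j)}{\varphi_k}-B\,b(\theta)=0 .$$
It is therefore a best response that pays at least $v_\theta/\varphi_k$. Type $*$ pays at least $0$. Hence
$$\mathrm{OPT}\ge(1-\mu)\,\varphi_L/\varphi_k. \tag{3}$$

**Step 2: a chosen contract penalizes few signals.** Suppose that a menu with $N$ contracts secures $r$, with $f\cdot r\ge0$. Then $r_*\ge-H/\mu$, so the best utility of type $*$ never exceeds $D=1+H/\mu$. Applying this to beliefs concentrated on one signal gives
$$x(\omega)\ge-D\quad\text{for every contract in the menu and every }\omega. \tag{4}$$

Fix $\tau>0$, and take $n$ large enough that $2\delta(H+D)\le\tau$. Call $\omega\in A$ *heavy* for a contract if $\delta x(\omega)>\tau$.

For $T\subseteq A$ with $|T|\le k$, let $b_T$ be the belief equal to $0$ on $T$ and to $\delta$ on $A\setminus T$. It belongs to $P_\theta$ for every $\theta\in T$, and $b_T(0)\ge1/2$. Any best response at $b_T$ has $x\cdot b_T\le H$, so
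$$\sum_\omega b_T(\omega)\,(x(\omega)+D)\le H+D .$$
All terms are nonnegative by (4). Such a contract therefore has $\delta x(0)\le\tau$, and it has at most $J=k+(H+D)/\tau$ heavy signals. Note that $J$ does not depend on $n$.

Call a $k$-element subset of $A$ *blocked* if all its elements are heavy for a single contract that has at most $J$ heavy signals. There are at most $NJ^k$ blocked sets. Choose a type $\theta_i\in A$ uniformly from each level, independently. If
$$N\le\tau(n/J)^k, \tag{5}$$
then $\{\theta_1,\dots,\theta_L\}$ contains a blocked set with probability at most $\tau$.

**Step 3: rents accumulate.** Suppose that $\{\theta_1,\dots,\theta_L\}$ contains no blocked set. We construct sets $T_i\subseteq\{\theta_1,\dots,\theta_i\}$ with $\theta_i\in T_i$ and $|T_i|\le k$, starting from $T_1=\{\theta_1\}$.

Given $T_i$, let $c_i=(p_i,x_i)$ be a best response of $\theta_i$ at $b_{T_i}$ that pays at least $r_{\theta_i}$. Write $U_i$ for its utility and $q_i$ for its expected allocation. For $i<L$, continue as follows.

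- If $|T_i|<k$, set $T_{i+1}=T_i\cup\{\theta_{i+1}\}$ and $\omega=0$.
- If $|T_i|=k$, then $T_i$ is not blocked, so some $\omega\in T_i$ is not heavy for $c_i$. Set $T_{i+1}=(T_i\setminus\{\omega\})\cup\{\theta_{i+1}\}$.

In both cases $\delta x_i(\omega)\le\tau$, and $b_{T_{i+1}}$ arises from $b_{T_i}$ by moving mass $\delta$ from $\theta_{i+1}$ to $\omega$. By (4), this move lowers the utility of $c_i$, at any valuation in $[1,H]$, by at most $\delta H+\tau+\delta D\le2\tau$. Type $\theta_{i+1}$ could choose $c_i$, so
$$U_{i+1}\ge U_i+(\nu_{i+1}-\nu_i)q_i-2\tau .$$
Since $U_1\ge0$ and $r_{\theta_i}\le\nu_iq_i-U_i$, Lemma 2 gives $\sum_i g_ir_{\theta_i}\le1+2L\tau$.

When a blocked set is present, the same sum is at most $H$. Taking expectations and using $r_*\le1$, we obtain
$$f\cdot r\le1+(2L+H)\tau .$$
By Lemma 1, this bounds the guarantee of every mechanism whose size satisfies (5). Compare with (3), choosing $L$ large, $\mu$ small, and then $\tau$ small. As $n\ge m/(2L)$, we may take $\kappa=\tau/(2LJ)^k$. ∎

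Because $\varphi_k\le k$, menus of any fixed polynomial size lose a factor $\Omega(\log H)$ in the worst case. By (1), this is the same order of loss as a posted price.

## 4 Sufficiently Large Menus Give Near Optimal Revenue

**Theorem 3 (Near Optimal Revenue).** *For every instance and every $\varepsilon\in(0,1)$, some mechanism of size at most $2m^{2\ln(1+H)/\varepsilon}$ guarantees at least $(1-\varepsilon)\,\mathrm{OPT}$, however the bidder breaks ties. If the data are rational and each $P_\theta$ is given by linear inequalities, such a mechanism can be computed in time polynomial in this bound and the input length.*

We index contracts by lists of types. The guarantee is certified by comparing each list with its extension by the bidder's true type. Certificates of this form, payment plus a multiple of the gain from one deviation, are taken from Brooks and Du (2021, 2024). The task here is to make the lists short enough to match Theorem 2, without any bound on payments or on the number of signals.

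Let $\rho=1-\varepsilon/2$, and let $K$ be the least integer with $\rho^{K+1}<1/(1+H)$. Then $1\le K\le2\ln(1+H)/\varepsilon$. For $0\le k\le K$, put
$$\lambda_k=1+\rho+\dots+\rho^{K-k}.$$
Thus $\lambda_K=1$, and $\lambda_k-1=\rho\lambda_{k+1}$ for $k<K$.

**Definition 5 (The Program).** The variables are $t\in\mathbb R^\Theta$ and a contract $c_w=(p_w,x_w)$ for each list $w$ of at most $K$ types, with repetitions allowed. The empty list has the null contract. Maximize $f\cdot t$ subject to the following, for all $\theta$ and $b\in P_\theta$:

$$x_w\cdot b+(\lambda_k-1)\big(u_\theta(c_{w\theta},b)-u_\theta(c_w,b)\big)\ \ge\ t_\theta\qquad\text{if }|w|=k<K, \tag{6}$$

$$x_w\cdot b\ \ge\ t_\theta\qquad\text{if }|w|=K. \tag{7}$$

Convexity of the belief sets enters through the next lemma. It replaces a belief-dependent best response by a single contract.

**Lemma 3.** *Let the menu $\mathcal M$ secure $r$. For every $c\in\operatorname{conv}\mathcal M$, type $\theta$, $\lambda>0$, and $r'_\theta<r_\theta$, there is $c'=(p',x')\in\operatorname{conv}\mathcal M$ such that*
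$$u_\theta(c',b)+\frac{x'\cdot b}{\lambda}\ \ge\ u_\theta(c,b)+\frac{r'_\theta}{\lambda}\qquad\text{for all }b\in P_\theta .$$

*Proof.* At any given $b$, a best response paying at least $r_\theta$ satisfies the inequality strictly. It therefore does so on a neighborhood of $b$. By compactness, finitely many contracts cover $P_\theta$ in this way. The difference between the two sides is affine in $c'$ for fixed $b$, and affine in $b$ for fixed $c'$. By the minimax theorem, one mixture of these finitely many contracts works on all of $P_\theta$. ∎

*Proof of Theorem 3.* **Every feasible solution secures $t$.** Let $c_w$ be any best response of $\theta$ at $b$. If $|w|<K$, the utility difference in (6) is nonpositive, so $x_w\cdot b\ge t_\theta$. If $|w|=K$, use (7). The menu has at most $\sum_{k\le K}m^k\le2m^K$ contracts.

**Some feasible solution is near optimal.** Let $\mathcal M$ secure $r$, and fix $r'$ with $r'_\theta<r_\theta$ for all $\theta$. Define $\hat c_w=(p_w,\hat x_w)\in\operatorname{conv}\mathcal M$ recursively. The contract $\hat c_\emptyset$ is null, and $\hat c_{w\theta}$ is obtained from $\hat c_w$ by Lemma 3 with $\lambda=\lambda_{|w|+1}$.

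Keep these allocations, discount the payments, and add a fee that depends on the length of the list. For $|w|=k$, set
$$x_w(\omega)=\Big(1-\frac1{\lambda_k}\Big)\hat x_w(\omega)+E_k-E_0,\qquad\text{where }E_k=\frac{H\rho^{K+1-k}}{\lambda_k}.$$
Then $c_\emptyset$ is null, and
$$u_\theta(c_w,b)=u_\theta(\hat c_w,b)+\frac{\hat x_w\cdot b}{\lambda_k}-E_k+E_0 .$$
For $k<K$ and $b\in P_\theta$, Lemma 3 gives
$$u_\theta(c_{w\theta},b)-u_\theta(c_w,b)\ \ge\ \frac{r'_\theta}{\lambda_{k+1}}-\frac{\hat x_w\cdot b}{\lambda_k}-E_{k+1}+E_k .$$
Multiply by $\lambda_k-1=\rho\lambda_{k+1}$ and add $x_w\cdot b$. The terms in $\hat x_w$ cancel, so the left side of (6) is at least
$$\rho r'_\theta+\lambda_kE_k-\rho\lambda_{k+1}E_{k+1}-E_0=\rho r'_\theta-E_0 .$$
For $k=K$, the payment is the constant $\rho H-E_0\ge\rho r'_\theta-E_0$. Thus $t_\theta=\rho r'_\theta-E_0$ is feasible.

By Lemma 1, the supremum of the program is at least $\rho\,\mathrm{OPT}-E_0$. The choice of $K$ gives
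$$E_0=(1-\rho)\,\frac{H\rho^{K+1}}{1-\rho^{K+1}}<\frac\varepsilon2\le\frac\varepsilon2\,\mathrm{OPT}.$$
So some feasible solution has value greater than $(1-\varepsilon)\,\mathrm{OPT}$.

**Computation.** For each $w$ and $\theta$, the constraint has the form $\min_{b\in P_\theta}d\cdot b\ge t_\theta$, where $d$ is linear in the variables. Write $P_\theta=\{b:C_\theta b\ge h_\theta\}$. By linear programming duality, the constraint holds exactly when some $y\ge0$ satisfies $C_\theta^\top y=d$ and $h_\theta\cdot y\ge t_\theta$. Adding these variables gives a finite linear program of size polynomial in $m^K$ and the input length. ∎

**Corollary 4 (The Number of Contracts).** *Fix $H\ge2$ and $0<\varepsilon\le1/8$. Let $N(m)$ be the least size that suffices to guarantee $(1-\varepsilon)\,\mathrm{OPT}$ in every instance with $m$ types and valuations in $[1,H]$. There is $\kappa>0$, depending on $H$ and $\varepsilon$, such that for all large $m$,*
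$$\kappa\, m^{\ln H/(8\varepsilon)}\ \le\ N(m)\ \le\ 2\,m^{2\ln(1+H)/\varepsilon}.$$

*Proof.* The upper bound is Theorem 3. For the lower bound, put $h=\ln H$ and $k=1+\lfloor h/(8\varepsilon)\rfloor$. The function $j\mapsto j(1-e^{-h/j})$ is increasing, and $1-e^{-s}\le s-s^2/3$ on $[0,1]$. Hence $\varphi_k\le1+h(1-8\varepsilon/3)$. Since $h/(1+h)>3/8$, we get $\varphi_k/(1+h)<1-\varepsilon$. Apply Theorem 2 with $\gamma$ sufficiently small. ∎

## 5 Intractability of the Optimal Mechanism

Theorem 3 gives a polynomial running time when $H$ and $\varepsilon$ are fixed. We now give hardness results for exact optimization and for unrestricted $H$. All numbers are written in binary.

### 5.1 Beating a Posted Price

Albert, Conitzer, and Stone (2017a) conclude that correlation must be substantial before an uncertain seller can profit from it. Deciding whether a given confidence set contains enough of it is hard.

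**Theorem 5 (Detecting Useful Correlation).** *It is PSPACE-hard to decide whether $\mathrm{OPT}$ exceeds the revenue of the best posted price, even for interval instances with valuations in $[1,2]$.*

*Proof.* We reduce from quantified subset sum, which is PSPACE-complete (Travers 2006). Given positive integers $a_1,\dots,a_n$, a target $T$, and quantifiers $Q_j\in\{\exists,\forall\}$ ranging over $\{0,1\}$, the problem is to decide the sentence
$$Q_1y_1\cdots Q_ny_n:\quad\sum_j a_jy_j=T .$$

We may assume that $T=S/2$, where $S=\sum_j a_j$. To see this, write $s_j=2y_j-1$, so that the equation becomes $\sum_j a_js_j=d$ with $d=2T-S$. Negating all variables shows that the targets $d$ and $-d$ give the same answer. If $d\ne0$, prepend an existential variable of weight $|d|$ and replace the target $d$ by $0$.

**The instance.** The signals are $0,1,\dots,n$. Describe a belief by the coordinates $z_j=S\,b(j)/a_j$. Every belief set requires $z\in[0,1]^n$ and fixes one probability. Create levels in increasing order of valuation, for $j=1,\dots,n$:

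- If $Q_j=\forall$, create a *waiting level* with one type, for which $z_j=1/2$.
- Then, for either quantifier, create a *splitting level* with two equally likely types, for which $z_j=0$ and $z_j=1$ respectively.

Finish with a top level containing one type, for which $b(0)=1/2$. Equivalently, $\sum_j a_jz_j=S/2$.

Let $L$ be the number of levels. Give level $i$ the valuation $\nu_i=1+(i-1)/L$ and total probability $g_i$. The best posted price earns $1$. We show that $\mathrm{OPT}>1$ exactly when the sentence is false. This suffices, since PSPACE is closed under complement.

**If the sentence is true.** Complementing all bits turns a winning strategy for the existential player into another one. Choose between these two strategies by a fair coin, and draw the universal bits independently and uniformly. The resulting play $Y$ satisfies $\sum_j a_jY_j=S/2$. By symmetry, each $Y_j$ is uniform.

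Define an increasing sequence of information fields $\mathcal F_i$, all of which reveal the coin. At the waiting level of $j$, also reveal $Y_1,\dots,Y_{j-1}$. At its splitting level, reveal $Y_1,\dots,Y_j$. At the top, reveal everything.

Then $Z_i=\mathbb E[Y\mid\mathcal F_i]$ is a martingale. Moreover, $Z_i$ is a belief of some type $\theta_i$ at level $i$, and $\theta_i$ is uniform within that level.

Let a menu secure $r$. Choose a best response $c_i$ of $\theta_i$ at $Z_i$ that pays at least $r_{\theta_i}$, as a function of $(\theta_i,Z_i)$. Let $U_i$ and $q_i$ be its utility and allocation, averaged over the random play. Type $\theta_{i+1}$ could choose $c_i$. Since $c_i$ is $\mathcal F_i$-measurable and $\mathbb E[Z_{i+1}\mid\mathcal F_i]=Z_i$,
$$U_{i+1}\ge U_i+(\nu_{i+1}-\nu_i)q_i .$$
Lemma 2 gives $f\cdot r\le\sum_i g_i(\nu_iq_i-U_i)\le1$. Thus $\mathrm{OPT}=1$.

**If the sentence is false.** We first construct finite sets $\mathcal A_0=\{1\},\mathcal A_1,\dots,\mathcal A_L=\{0\}$ of affine functions of $z$ such that
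$$\max_{\alpha\in\mathcal A_i}\alpha(z)\ \ge\ \max_{\alpha\in\mathcal A_{i-1}}\alpha(z)\quad\text{for every belief }z\text{ of a type at level }i. \tag{8}$$

Fix a winning strategy for the universal player, and consider only histories $h=(y_1,\dots,y_j)$ consistent with it. Let $n_j$ be the number of universal quantifiers among the first $j$. Write $\ell(s,0)=s$ and $\ell(s,1)=1-s$, and define
$$d_h(z)=\sum_{l\le j}a_l\,\ell(z_l,y_l),\qquad \alpha_h(z)=2^{n_j}-2^{n+1}d_h(z).$$
In particular, $\alpha_\emptyset=1$. At the splitting level of $j$, use the function $0$ and all $\alpha_h$ with $|h|=j$. At the waiting level of $j$, use $0$ and all functions
$$\beta_h(z)=2^{n_j}\big(1-\ell(z_j,y_j)\big)-2^{n+1}d_h(z),\qquad|h|=j-1,$$
where $y_j$ is the strategy's move after $h$.

The function $0$ belongs to every $\mathcal A_i$ with $i\ge1$. So (8) follows from four observations.

1. At the waiting level of $j$, we have $z_j=1/2$, so $\beta_h(z)=\alpha_h(z)$.
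2. At a universal splitting level, $\beta_h(z)=\alpha_{hy_j}(z)$ if $z_j=y_j$, and $\beta_h(z)\le0$ otherwise.
3. At an existential splitting level, $\alpha_h(z)=\alpha_{hz_j}(z)$.
4. At the top, every complete history has $|\sum_j a_jy_j-S/2|\ge1/2$. Hence $d_h(z)\ge1/2$ and $\alpha_h(z)\le0$.

Now put $X_i=(\nu_1+\dots+\nu_i)/L$, and take a small $\sigma>0$. For $0\le i<L$ and $\alpha\in\mathcal A_i$, offer a level-$i$ contract with constant payment $X_i$ and expected allocation
$$i/L+\sigma(\alpha(z)-1).$$
This expression is affine in $b$, so it equals $p\cdot b$ for some vector $p$. For $i=0$ the contract is null. For $0<i<L$, we have $p\in[0,1]^\Omega$ when $\sigma$ is small.

At level $L$, offer the item for the constant payment $X_L+\sigma\nu_L$. The top type values this contract exactly as it would value the preceding formula with $i=L$ and $\alpha=0$.

When $\sigma=0$, a type at level $i$ obtains utility $\frac1L\sum_{l\le j}(\nu_i-\nu_l)$ from a level-$j$ contract. This is maximized exactly at $j=i-1$ and $j=i$. For sufficiently small $\sigma$, uniformly over beliefs, all best responses therefore lie at these two levels. By (8), one of them lies at level $i$. Hence
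$$\mathrm{OPT}\ge\sum_i g_iX_i+\sigma g_L\nu_L=1+\sigma.\qquad ∎$$

### 5.2 Unrestricted Valuations

By (1), a posted price is always an $m$-approximation. For unrestricted $H$, this is nearly the best that can be achieved in polynomial time unless P = NP.

**Theorem 6 (Hardness of Approximation).** *For every $\gamma>0$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $m^{1-\gamma}$ on interval instances with $H=2^{m-1}$.*

*Proof.* Take a graph on $\{1,\dots,m\}$ with chromatic number $\chi$ and fractional chromatic number $\chi_f$. Vertex $i$ becomes a type with $v_i=2^{i-1}$ and $f_i=\kappa/v_i$, where $\kappa$ is the normalizing constant. The signals are $0,\dots,m$. The set $P_i$ requires:

- $b(i)=0$;
- $b(j)=1/m$ for each neighbor $j$ of $i$;
- $b(j)\le1/m$ for every other vertex $j$.

We claim that
$$\kappa\chi_f\le\mathrm{OPT}\le2\kappa\chi_f. \tag{9}$$

For the lower bound, duality provides weights $s_i\ge0$ with $\sum_i s_i=\chi_f$ and $\sum_{i\in I}s_i\le1$ for every independent set $I$. For each such $I$, offer
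$$p_I(\omega)=\sum_{i\in I}s_i,\qquad x_I(\omega)=\sum_{i\in I}s_iv_i+m2^m\,\mathbf 1[\omega\in I].$$
A best response $I$ of type $j$ contains no neighbor of $j$, since otherwise its utility would be negative. So $I\cup\{j\}$ is independent. It has the same utility as $I$ and pays at least $s_jv_j$. The guarantee is thus at least $\sum_j f_js_jv_j=\kappa\chi_f$.

For the upper bound, let a menu secure $r$. All types in a nonempty independent set $I$ can hold the belief that is $0$ on $I$ and $1/m$ on the other vertices. Their best responses at this common belief form an ordinary incentive compatible and individually rational mechanism for one item. Among such mechanisms a posted price is optimal (Myerson 1981; Riley and Zeckhauser 1983). Hence
$$\sum_{i\in I}f_ir_i\le\max_{j\in I}\ v_j\sum_{i\in I,\ i\ge j}f_i\le2\kappa .$$
Subsets of independent sets are independent, so some optimal fractional coloring covers every vertex with weight exactly one. Summing the last inequality over that coloring gives $f\cdot r\le2\kappa\chi_f$. This proves (9).

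Finally, $\chi_f\le\chi\le(1+\ln m)\chi_f$ (Lovász 1975), and $\chi$ is NP-hard to approximate within $m^{1-\gamma/2}$ (Zuckerman 2007). The theorem follows. ∎

## 6 Related Work

**Unknown correlated distributions.** Definition 2 is that of Albert, Conitzer, and Stone (2017a), applied to convex families. Lopomo, Rigotti, and Shannon (2018) also attach a closed convex set of beliefs to each type. They characterize full extraction with one contract per type, and show that overlapping beliefs can force different types to receive the same contract. Theorem 1 is a quantitative relative of that observation. Our other results concern the optimal guarantee whether or not full extraction is possible.

**Automated mechanism design.** Albert, Conitzer, and Stone (2017b) and Albert et al. (2022) use robust optimization to compute type-only mechanisms whose constraints hold over a set of distributions. Theorem 3 competes with all mechanisms, at the cost of a running time that depends on $H$ and $\varepsilon$. The gap in Theorem 1 holds at every distribution in the family, so it remains if revenue is evaluated at a point estimate.

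**Informational robustness.** Bergemann and Morris (2005) and Chung and Ely (2007) study designers who do not know the agents' beliefs. The closest work in method is that of Brooks and Du (2021, 2024), whose finite mechanisms approach the optimal guarantee over information structures. Generating messages by repeating a deviation is also the idea of their dual reductions (Brooks and Du, working paper). We do not claim that approach as new. The contribution of Section 4 is the bound on list length, which Theorem 2 shows to be of optimal order. Discounting payments to preserve revenue is a standard device (Balcan et al. 2005; Madarász and Prat 2017).

**Menu size and evidence.** Menu size as a measure of complexity is due to Hart and Nisan (2013). The bounds of Dughmi, Han, and Nisan (2014) and Babaioff, Gonczarowski, and Nisan (2017) concern several items. Here there is one item, and the complexity comes from the seller's uncertainty about beliefs. In Theorems 2 and 6, accepting a fine on an impossible signal acts as hard evidence, as in Green and Laffont (1986) and Sher and Vohra (2015). Steps 2 and 3 of the proof of Theorem 2 resemble random-restriction arguments for resolution (Beame and Pitassi 1996).

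**Learning from samples.** Fu et al. (2014) use samples inside the mechanism to extract full surplus over a finite family. Yang and Bei (2021) study the sample complexity of learning Crémer–McLean auctions. In our model, any data have already been summarized by the sets $P_\theta$.

## 7 Conclusion

For a single bidder with a convex confidence set for each type, asking for the distribution can multiply the revenue guarantee by a factor approaching $1+\ln H$. For $H\ge2$, $\varepsilon\le1/8$, and many types, coming within a factor $1-\varepsilon$ of the optimum takes $m^{\Theta(\varepsilon^{-1}\log H)}$ contracts in the worst case. We have not determined the constant in this exponent, or whether the exact problem belongs to PSPACE. Theorems 2, 5, and 6 use a growing number of signals, and the exact complexity for a fixed signal space remains open.
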